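# Linear Output Feedback with One Lossy Link: Non-Uniqueness, NP-Hardness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what becomes of the modified algebraic Riccati equation (MARE) when only an output is measured and packet losses are not acknowledged. If the control packet crosses one Bernoulli link, an optimal linear time-invariant (LTI) compensator is a standard LQG compensator with two modified weights. For a single input, a scalar search approximates the optimal cost to any accuracy. For an unrestricted number of inputs and any fixed rational arrival probability in $(0,1)$, it is NP-hard to decide whether an LTI compensator of any order achieves mean-square stability. With $m$ inputs the coupled Riccati equations can have $m!$ stabilizing solutions, and with two inputs the optimal compensator need not be unique. If the link is placed inside the plant, mean-square stabilizability by linear time-varying output feedback is undecidable. With several Gaussian multiplicative noises in place of the link, NP-hardness holds even for nonlinear controllers.

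**Key words:** Modified algebraic Riccati equation; output feedback; mean-square stabilization; computational complexity.

## 1 Introduction

When the control packets of a linear quadratic regulator arrive only with probability $\gamma$, its Riccati equation is replaced by the MARE
$$X=A^TXA-\gamma A^TXB(B^TXB+R)^{-1}B^TXA+Q.\tag{1}$$
This equation is central to estimation and control over lossy networks, and its solvability can be tested by a linear matrix inequality [2,3].

Vargas and González [4] and Yan, Gao, Feng and Liu [1] treat (1) as a standard discrete-time algebraic Riccati equation (DARE) with input weight
$$\Omega=\frac1\gamma R+\frac{1-\gamma}{\gamma}B^TXB.\tag{2}$$
In [1] this weight is iterated, from any positive value in the single-input case, and each DARE is solved by Q-learning. The aim is to test existence and compute the solution from input/output data. The Q-function used there, however, needs the whole state. This raises the question of whether the program can be carried out when only an output is measured.

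If losses are acknowledged, separation holds and (1) remains the relevant equation [3]. Otherwise the best LTI compensator is described by the coupled Riccati equations of Bernstein and Haddad [5] and De Koning [6]. These have been applied to lossy networks [7] and are the basis of policy iteration methods [8]. It is stated in [6] that the optimal full-order compensator is unique under compensatability and detectability conditions.

Stabilization alone is a nonconvex scaling problem [9,10], solved for scalar plants and for certain minimum-phase plants [11]. Multiple solutions are known for reduced-order compensators [13], and NP-hardness is known for constrained static feedback [14]. These results restrict the controller, whereas full-order LQG control without losses has no spurious local minima [15]. To the best of our knowledge, the complexity of the unrestricted problem with losses has not been determined.

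This paper establishes the following results.

1. For one lossy actuator link, the reweighting (2) extends to output feedback. For a single input it gives a search that approximates the global LTI optimum (Theorems 1 and 2).
2. For the same plant with an unrestricted number of inputs, LTI stabilizability is NP-hard (Theorem 3). The coupled equations can have $m!$ stabilizing solutions, and the uniqueness statement of [6] fails (Theorem 4).
3. For one lossy link inside the plant, stabilizability by linear time-varying output feedback is undecidable (Theorem 5). For several Gaussian multiplicative noises, it is NP-hard over all causal controllers (Theorem 6).

Items 2 and 3 are the main contributions. They hold even when the model is known exactly.

Section 2 states the problem. Section 3 treats time-invariant compensators and Section 4 more general controllers. Section 5 gives an example and Section 6 concludes.

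**Notations:** $\succ$ and $\succeq$ denote the definite and semidefinite orders, $\circ$ the entrywise product, and $e_a$ a coordinate vector. $\|\cdot\|$ is the $H_2$ norm of a transfer function or the $L^2$ norm of a random vector. Rational data are written in binary.

## 2 Problem formulation

Consider the plant
$$x_{k+1}=Ax_k+\theta_kBu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{3}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The variables $\theta_k\in\{0,1\}$ are i.i.d. with mean $\gamma\in(0,1)$ and are not observed. The zero-mean white noises $w,v$ have covariances $W,V\succ0$, and the three sequences are independent. We assume that $(A,B)$ is stabilizable and $(A,C)$ is detectable.

A *compensator* is a strictly proper LTI system from $y$ to $u$ of any finite order. It is *stabilizing* if, for $w=v=0$, the closed-loop state tends to zero in mean square from every initial value. Its cost is
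$$J=\lim_{k\to\infty}\mathbb E\,[x_k^TQx_k+\theta_ku_k^TRu_k],\qquad Q,R\succ0.$$

For $\Omega\succ0$ and $N\succeq0$, let $X,Y$ be the stabilizing solutions of the DAREs
$$\begin{aligned}X&=A^TXA-K^T(B^TXB+\Omega)K+Q,&K&=(B^TXB+\Omega)^{-1}B^TXA,\\ Y&=AYA^T-L(CYC^T+V)L^T+W+BNB^T,&L&=AYC^T(CYC^T+V)^{-1}.\end{aligned}$$
Denote by $\mathcal K(\Omega,N)$ the LQG compensator
$$\hat x_{k+1}=(A-BK-LC)\hat x_k+Ly_k,\qquad \gamma u_k=-K\hat x_k,$$
and let
$$\begin{aligned}\hat X&=(A-LC)^T\hat X(A-LC)+K^T(B^TXB+\Omega)K,\\ \hat Y&=(A-BK)\hat Y(A-BK)^T+L(CYC^T+V)L^T.\end{aligned}$$
A solution of the *output-feedback MARE* is a pair $\Omega\succ0$, $N\succeq0$ with
$$\Omega=\frac1\gamma R+\frac{1-\gamma}\gamma B^T(X+\hat X)B,\qquad N=\frac{1-\gamma}\gamma K\hat YK^T.\tag{4}$$
These are the equations of [5,6] for the plant (3), written in the manner of (2). We ask when they have a solution, whether it is unique, and how the best one can be found.

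## 3 Solving the output-feedback MARE by reweighting

Put
$$s=\frac{\gamma}{1-\gamma},\qquad \bar u_k=\gamma u_k,\qquad \xi_k=\frac{\theta_k}\gamma-1.$$
Then $\theta_ku_k=\bar u_k+\xi_k\bar u_k$, where $\xi_k$ has mean zero and variance $1/s$. Deleting the term $\xi_k\bar u_k$ leaves the *mean loop*.

For a compensator that stabilizes the mean loop, let $\Psi$ be the transfer matrix of that loop from $(w,v)$ to $(x,\bar u)$. By the Youla parametrization [16], these matrices form an affine set. Let $\mathcal A$ be its closure in $H_2$.

For $\Psi\in\mathcal A$, let $J_x=\mathbb E\,x^TQx$ and $U=\mathbb E\,\bar u\bar u^T$ be the stationary values in the mean loop. Write $\Psi_{xw}B=\sum_{k\ge1}S_kz^{-k}$ and $T=\Psi_{\bar uw}B=\sum_{k\ge1}T_kz^{-k}$, and set
$$G=\sum_kS_k^TQS_k,\qquad\Phi(N)=\sum_kT_kNT_k^T,\qquad\Phi^*(\Omega)=\sum_kT_k^T\Omega T_k.$$
We need a form of the mean-square small gain theorem [9,10].

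**Lemma 1.** *A compensator is stabilizing if and only if it stabilizes the mean loop and*
$$\Phi^*(\Omega)\prec s\Omega\quad\text{for some }\Omega\succ0.\tag{5}$$
*The same holds if direct feedthrough is allowed.*

**Proof.** The closed-loop matrix has the form $A_c+\xi_kB_cC_c$, with $T_k=C_cA_c^{k-1}B_c$. Mean-square stability is equivalent to
$$X_c\succ A_c^TX_cA_c+s^{-1}C_c^TB_c^TX_cB_cC_c\quad\text{for some }X_c\succ0.$$
Given $X_c$, take $\Omega=s^{-1}B_c^TX_cB_c+\tau I$ with small $\tau>0$. Then $X_c\succ A_c^TX_cA_c+C_c^T\Omega C_c$. Hence $A_c$ is stable and $\Phi^*(\Omega)\preceq B_c^TX_cB_c\prec s\Omega$.

Conversely, given $\Omega$, the solution of $X_c=A_c^TX_cA_c+C_c^T\Omega C_c+\tau I$ satisfies $B_c^TX_cB_c\prec s\Omega$ for small $\tau$, which gives the required inequality. ∎

Let $\mathcal S$ be the open subset of $\mathcal A$ on which (5) holds. There $\Phi$ has spectral radius below $s$, so the equations
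$$\Omega=\frac R\gamma+\frac{G+\Phi^*(\Omega)}s,\qquad N=\frac{U+\Phi(N)}s\tag{6}$$
have unique solutions $\Omega_\Psi\succeq R/\gamma$ and $N_\Psi\succeq0$.

In steady state, $\xi_k\bar u_k$ is white with covariance $N_\Psi$ and is uncorrelated with $w,v$. Therefore
$$J=J_x+\operatorname{tr}\big((G+sR/\gamma)N_\Psi\big)=J_x+\operatorname{tr}(\Omega_\Psi U).\tag{7}$$
This formula defines $J$ on all of $\mathcal S$. Fix $c_W$ with $BB^T\preceq c_WW$. Then $\operatorname{tr}G\le c_WJ_x$ and $\Phi(I)\preceq c_WU$, so
$$\operatorname{tr}\Omega_\Psi\le\operatorname{tr}R/\gamma+c_WJ/s.\tag{8}$$

**Theorem 1.** *(i) The map $\Psi\mapsto(\Omega_\Psi,N_\Psi)$ is a bijection from the stationary points of $J$ in $\mathcal S$ onto the solutions of (4). The point corresponding to $(\Omega,N)$ is the mean loop of $\mathcal K(\Omega,N)$, and this compensator is stabilizing.*

*(ii) If a closed convex set $\mathcal C\subseteq\mathcal A$ meets $\mathcal S$, then $J$ attains its minimum on $\mathcal C\cap\mathcal S$.*

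*Consequently, (4) is solvable if and only if a stabilizing compensator exists. One of its solutions then gives a compensator of order $n$ that is optimal among all orders.*

**Proof.** (i) The LQG cost with input weight $\Omega$ and process noise covariance $W+BNB^T$ is
$$\mathcal L(\Psi;\Omega,N)=J_x+\operatorname{tr}(\Omega U)+\operatorname{tr}\big(N(G+\Phi^*(\Omega))\big).$$
It is the square of a Hilbert norm equivalent to the $H_2$ norm. Its only stationary point in $\mathcal A$ is therefore its minimizer, the mean loop of $\mathcal K(\Omega,N)$. At that point,
$$U+\Phi(N)=K\hat YK^T,\qquad G+\Phi^*(\Omega)=B^T(X+\hat X)B.\tag{9}$$
Both sides of the first identity are the covariance of $\bar u$ in the LQG loop. Both sides of the second give the noise-free cost from $x_0=Bd$, $\hat x_0=0$, as a quadratic form in $d$. To see this, complete the square and use $\bar u+Kx=K(x-\hat x)$.

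Differentiating (6) and (7) with respect to $\Psi$ gives
$$dJ=dJ_x+\operatorname{tr}(\Omega_\Psi\,dU)+\operatorname{tr}\big(N_\Psi(dG+(d\Phi^*)(\Omega_\Psi))\big).$$
This is the derivative of $\mathcal L$ with the weights frozen at $(\Omega_\Psi,N_\Psi)$. A stationary point of $J$ is thus the LQG loop for its own weights, and (9) turns (6) into (4).

Conversely, if $(\Omega,N)$ solves (4), its LQG loop satisfies (6) by (9). The first equation in (6) implies (5), so this loop lies in $\mathcal S$ and is stationary.

(ii) A minimizing sequence $\Psi_i$ is bounded, because $J\ge\mathcal L(\Psi;R/\gamma,0)$. By (8), we may assume that $\Psi_i\to\Psi\in\mathcal C$ weakly and $\Omega_{\Psi_i}\to\Omega\succeq R/\gamma$. Continuous convex functions are weakly lower semicontinuous. Hence, at $\Psi$,
$$\Omega\succeq R/\gamma+(G+\Phi^*(\Omega))/s,\qquad J_x+\operatorname{tr}(\Omega U)\le\lim J(\Psi_i).$$
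The first inequality gives $\Psi\in\mathcal S$ and $\Omega_\Psi\preceq\Omega$. By (7), the second shows that $\Psi$ is a minimizer.

The last assertion follows by taking $\mathcal C=\mathcal A$. ∎

### 3.1 Single-Input Case

Write $B=b$, $R=r$, $\Omega=\omega$ and $N=\nu$, and put
$$h(\omega,\nu)=r/\gamma+b^T(X+\hat X)b/s.$$

**Theorem 2.** *Let $m=1$ and suppose that a stabilizing compensator exists. Let $J_o$ and $\omega_o$ be the cost and weight of an optimal solution of (4). The function $h$ is non-increasing in $\nu$. For each $\omega>\omega_o$ there is a least $\nu=\nu(\omega)\ge0$ with $h(\omega,\nu)\le\omega$. The compensator $\mathcal K(\omega,\nu(\omega))$ is stabilizing, and*
$$J\le\frac{\omega}{\omega_o}J_o,\qquad\nu(\omega)\le\frac{(1-\gamma)J_o}{r}\,\frac{\omega}{\omega-\omega_o}.$$

**Proof.** Here $\Phi$ is a scalar. Let $h_\Psi(\omega)=r/\gamma+(G+\Phi\omega)/s$. The LQG loop minimizes $J_x+\omega U+s\nu h_\Psi(\omega)$, and there $h_\Psi(\omega)=h(\omega,\nu)$ by (9). Comparing the minimizers for two values of $\nu$ gives monotonicity.

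Let $h_o$ denote $h_\Psi$ at the optimum. Comparison with that loop gives
$$J_x+\omega U+s\nu h(\omega,\nu)\le(\omega/\omega_o)J_o+s\nu h_o(\omega).\tag{10}$$
The affine function $h_o$ satisfies $h_o(\omega_o)=\omega_o$ and $h_o(0)\ge r/\gamma$. Hence
$$\omega-h_o(\omega)\ge r(\omega-\omega_o)/(\gamma\omega_o).$$
By (10), $h(\omega,\nu)\le\omega$ at the stated bound on $\nu$.

By continuity, either $\nu(\omega)=0$ or $h(\omega,\nu(\omega))=\omega$. In both cases (10) yields $J_x+\omega U\le(\omega/\omega_o)J_o$. Finally, $h\le\omega$ implies $\Phi<s$ and $\Omega_\Psi\le\omega$, so (7) gives the bound on $J$. ∎

**Remark 1.** Given an upper bound on $J_o$, inequality (8) confines $\omega_o$ to a known interval. One may scan $\omega$ on a geometric grid of ratio $1+\tau$ and locate $\nu(\omega)$ by bisection. A grid point in $[(1+\tau)\omega_o,(1+\tau)^2\omega_o]$ has a known bisection range and cost at most $(1+\tau)^2J_o$. Related treatments of a scalar link, through signal-to-noise ratio constraints, appear in [12].

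### 3.2 Multi-Input Case

Fix a rational $\gamma\in(0,1)$. Implied constants below depend only on $\gamma$.

We encode an ordering problem. Its data are $m\ge2$ and $q\ge1$ triples $(a_j,b_j,c_j)$ in $\{1,\dots,m\}$ with $a_j\ne b_j\ne c_j$, where $a_j=c_j$ is allowed. A linear order $\lhd$ is *admissible* if no $j$ satisfies $c_j\lhd b_j\lhd a_j$.

Choose distinct positive rationals $\mu_1,\dots,\mu_m$, of $O(\log m)$ bits each, with
$$(1+s)^{1-1/(2m)}\le\mu_a^{-2}\le(1+s)^{1-1/(4m)}.\tag{11}$$
The matrix $\Gamma=[\mu_a\mu_b/(1-\mu_a\mu_b)]$ is the Gram matrix of the independent sequences $(\mu_a^k)_{k\ge1}$, so it is positive definite. Put
$$\kappa=(\sqrt{1+s}-1)\lambda_{\min}(\Gamma),$$
and take an integer $\Lambda\ge\sqrt{ms/\kappa}$. Since $\lambda_{\min}(\Gamma)\ge\det\Gamma/(\operatorname{tr}\Gamma)^{m-1}$, such a $\Lambda$ can be computed in polynomial time.

For a rational $\delta>0$ with $q\delta\le(1-\max_a\mu_a)/2$, to be fixed in Lemma 3, set
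$$\varepsilon=\frac{\delta^2}{32\Lambda},\qquad\alpha_j=1-j\delta,\qquad\beta_j=\alpha_j+\varepsilon.$$
Let $(p_i,f_i)$ run through the $m+q$ pairs $(\mu_a,e_a)$ and $(\alpha_j,e_{a_j}+e_{b_j})$. Put $g_j=e_{b_j}+e_{c_j}$ and $\chi(t)=\prod_j(t-\beta_j)$. Form $F(t)$ by stacking the blocks
$$\chi(t)I_m,\qquad\frac{\chi(t)}{t-\beta_j}\Big(I_m-\frac{g_jg_j^T}2\Big)\ \ (j\le q),\qquad\frac{\chi(t)}{t-p_i}f_i^T\ \ (i\le m+q).$$
Let $(A,B,C)$ be a minimal realization of
$$P(z)=z^{-1}F(z^{-2}).\tag{12}$$
Its order is $O(mq)$, and it is computable from the above data in polynomial time. Each triple contributes an unstable pole next to a non-minimum-phase zero, in the variable $t=z^{-2}$.

For a closed loop, let $E(t)=\sum_{k\ge1}E_kt^k$, where $E_k=T_{2k}$.

**Lemma 2.** *(i) Every compensator that stabilizes the mean loop of (12), with or without feedthrough, satisfies*
$$E(0)=0,\qquad f_i^TE(p_i)=-f_i^T,\qquad E(\beta_j)g_j=0\quad\text{for all }i,j.\tag{13}$$
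*So does every $\Psi\in\mathcal A$.*

*(ii) If a real rational $E$ is analytic on $|t|\le1$ and satisfies (13), then some compensator stabilizes the mean loop and has $T(z)=E(z^{-2})$.*

**Proof.** Write $\bar u=\mathcal Ky$ and $S=(I-\mathcal KP)^{-1}=I+T$. With minimal realizations, the mean loop is stable exactly when $S$, $PS$, $S\mathcal K$ and $PS\mathcal K$ are stable [16].

(i) Stability of $PS$ gives $f_i^TS=0$ at both roots of $z^{-2}=p_i$. Since $T=(S\mathcal K)P$ and $F(\beta_j)g_j=0$, we have $Tg_j=0$ at both roots of $z^{-2}=\beta_j$. Averaging over the two roots gives (13). These conditions pass to $H_2$ limits.

(ii) We construct $H$, analytic on $|t|\le1$, such that
$$E=tHF,\qquad f_i^TH(p_i)=0\quad\text{for all }i.$$
Let $\ell_p$ be the Lagrange polynomial of the node $p$ in the set $\{p_i\}\cup\{\beta_j\}$. For the blocks of $H$ that multiply the second and third groups of blocks of $F$, take
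$$\frac{(t-\beta_j)\ell_{\beta_j}(t)}{\beta_j\chi(t)}E(\beta_j),\qquad-\frac{(t-p_i)\ell_{p_i}(t)}{p_i\chi(p_i)f_i^Tf_i}f_i.$$
These are polynomials that vanish at every node $p_i$.

Their total contribution $D(t)$ to $HF$ is a polynomial. It satisfies $D(\beta_j)=E(\beta_j)/\beta_j$ and $f_i^TD(p_i)=-f_i^T/p_i$. Hence the remaining block $(E/t-D)/\chi$ is analytic on the closed disc and is annihilated by $f_i^T$ at $p_i$.

Now take $\mathcal K=z^{-1}(I+E)^{-1}H$ with $t=z^{-2}$. The four closed-loop matrices are $I+E$, $z^{-1}F(I+E)$, $z^{-1}H$ and $tFH$, and all are stable. ∎

**Lemma 3.** *One can choose $\delta$ with $O(q\log(2q)+\log m)$ bits so that the following holds. For every admissible order there is a stabilizing compensator with $T_{ba}=0$ whenever $a\lhd b$.*

**Proof.** Relabel the indices so that the order is the natural one. We seek an upper triangular $E$.

For $f=e_a+e_b$ with $a<b$, the condition $f^TE(p)=-f^T$ holds if $E_{aa}(p)=-1$, $E_{ab}(p)=-1-E_{bb}(p)$, and the other off-diagonal entries vanish at $p$. For $f=e_a$, it suffices that $E(p)$ be diagonal with $E_{aa}(p)=-1$. For $g=e_b+e_c$ with $b<c$, the condition $E(\beta)g=0$ holds if $E_{cc}(\beta)=0$, $E_{bc}(\beta)=-E_{bb}(\beta)$, and the other off-diagonal entries vanish at $\beta$. Once the diagonal is chosen, the off-diagonal entries can therefore be taken as interpolating polynomials that vanish at zero.

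The node $\alpha_j$ constrains the diagonal entry of index $\min(a_j,b_j)$, and $\beta_j$ constrains that of index $\max(b_j,c_j)$. These indices differ because the order is admissible. Thus $E_{aa}$ must vanish at $0$, equal $-1$ at $\mu_a$, and take a value in $\{-1,0\}$ at no more than one node $t_j\in\{\alpha_j,\beta_j\}$ for each $j$.

Let $j,l$ range over these nodes, put $\phi_l(t)=(t-t_l)/(1-t_lt)$, and take
$$E_{aa}(t)=-\frac{1-\mu_a^2}{\mu_a}\,\frac t{1-\mu_at}+t(t-\mu_a)\sum_jk_j\frac{1-t_j^2}{1-t_jt}\prod_{l\ne j}\frac{\phi_l(t)}{\phi_l(t_j)}.$$
The prescribed values determine coefficients $k_j=O(1)$.

By (11), the first term has norm $(\mu_a^{-2}-1)^{1/2}\le\sqrt s-c/m$ for a constant $c>0$. Each $\phi_l$ has modulus one on the unit circle, and
$$|\phi_l(t_j)|\ge\frac{\delta/2}{2q\delta}=\frac1{4q},\qquad\Big\|\frac{1-t_j^2}{1-t_jt}\Big\|\le\sqrt{2q\delta}.$$
The second term therefore has norm $O(q(4q)^q\sqrt{q\delta})$. A choice of $\delta$ of the stated size gives $\|E_{aa}\|^2<s$ for all $a$.

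Lemma 2(ii) supplies the compensator. For $\Omega=\operatorname{diag}(\tau,\dots,\tau^m)$, the matrix $\Omega^{1/2}T\Omega^{-1/2}$ tends to the diagonal part of $T$ as $\tau\to\infty$. Hence (5) holds for large $\tau$. ∎

The next lemma shows that the poles $\mu_a$ force every weight satisfying (5) to be comparable to a diagonal matrix. Its determinant identity is a multi-input form of Lemma 1 of [1].

**Lemma 4.** *If (5) and (13) hold, there are $\sigma_1,\dots,\sigma_m>0$ such that*
$$\|E_{ab}\|\le\Lambda\sqrt{\sigma_a/\sigma_b}\quad\text{for all }a,b.\tag{14}$$
*Moreover, every given triple $(a,b,c)$ satisfies*
$$\|E_{ab}+E_{ac}+E_{bb}+E_{bc}\|\ge8\Lambda.\tag{15}$$

**Proof.** Take $\Omega$ from (5), and put
$$\Sigma=\Omega^{-1},\qquad M=\operatorname{diag}(\mu_a),\qquad Z=\sum_{k\ge1}M^k\Sigma M^k=\Gamma\circ\Sigma.$$
The conditions at the nodes $\mu_a$ say that $\sum_kM^kE_k=-I$. Therefore
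$$\begin{bmatrix}Z&-I\\-I&\sum_kE_k^T\Omega E_k\end{bmatrix}=\sum_k\begin{bmatrix}M^k\Sigma^{1/2}\\E_k^T\Omega^{1/2}\end{bmatrix}\begin{bmatrix}M^k\Sigma^{1/2}\\E_k^T\Omega^{1/2}\end{bmatrix}^T\succeq0.$$
It follows that $Z^{-1}\preceq\sum_kE_k^T\Omega E_k\prec s\Omega$. So all eigenvalues of $Z^{-1}\Sigma$ lie in $(0,s)$.

On the other hand, $Z=M(Z+\Sigma)M$ and (11) give
$$\det(I+Z^{-1}\Sigma)=\prod_a\mu_a^{-2}\ge(1+s)^{m-1/2}.$$
Every eigenvalue is thus at least $\sqrt{1+s}-1$.

Let $\sigma_a=\Sigma_{aa}$ and $\Delta=\operatorname{diag}(\sigma_a)$. The Schur product theorem gives $Z\succeq\lambda_{\min}(\Gamma)\Delta$, whence $\kappa\Delta\preceq\Sigma\preceq m\Delta$. The $(b,b)$ entry of (5) now yields
$$\sum_a\frac{\|E_{ab}\|^2}{m\sigma_a}\le\frac s{\kappa\sigma_b},$$
which proves (14).

For the $j$th triple, let $\varphi=(e_a+e_b)^TE\,(e_b+e_c)$. By (13), $\varphi(\alpha_j)\le-1$ and $\varphi(\beta_j)=0$. On $[\alpha_j,\beta_j]$ we have
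$$|\varphi'(t)|\le\|\varphi\|(1-t)^{-2}\le4\|\varphi\|/\delta^2.$$
Hence $\|\varphi\|\ge\delta^2/(4\varepsilon)=8\Lambda$. ∎

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$. Given a minimal rational triple $(A,B,C)$, it is NP-hard to decide whether (3) has a stabilizing LTI compensator, or equivalently whether (4) has a solution. Stabilizability remains NP-hard if direct feedthrough is allowed.*

**Proof.** The betweenness problem asks for a linear order in which, for each given triple of distinct elements, the second lies between the other two. It is NP-complete [17]. Each betweenness condition forbids four of the six orders of its triple. So deciding whether an admissible order exists is NP-hard.

Construct the plant (12). If an admissible order exists, Lemma 3 gives a stabilizing compensator.

Conversely, given a stabilizing compensator, take the numbers $\sigma_a$ of Lemma 4 and order the indices by non-increasing $\sigma_a$. If a given triple had $c\lhd b\lhd a$, then $\sigma_a\le\sigma_b\le\sigma_c$. By (14), each of the four terms in (15) would have norm at most $\Lambda$, which is impossible. The order is therefore admissible. ∎

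**Theorem 4.** *Fix a rational $\gamma\in(0,1)$ and $m\ge2$. There is a minimal plant (3), with $m$ inputs and order $O(m^3)$, for which (4) has at least $m!$ solutions for all $Q,R,W,V\succ0$. These solutions give distinct stabilizing compensators, each a local minimizer of $J$ in $\mathcal S$.*

*For $m=2$, the positive definite weights can be chosen so that two compensators with different transfer matrices are both globally optimal among LTI compensators.*

**Proof.** Use the triples $(a,b,a)$ for all $a<b$. Then every order is admissible. By (14) and (15), for $\Psi\in\mathcal S$ and $a\neq b$, one of $\|E_{ab}\|,\|E_{ba}\|$ is at most $\Lambda$ and the other is at least $5\Lambda$.

For each order, define the closed convex set
$$\mathcal C_\lhd=\{\Psi\in\mathcal A:\ \|E_{ba}\|\le\Lambda\text{ whenever }a\lhd b\}.$$
The gap between $\Lambda$ and $5\Lambda$ shows that the sets $\mathcal C_\lhd\cap\mathcal S$ are open in $\mathcal A$ and pairwise disjoint. They are nonempty by Lemma 3. By Theorem 1(ii), each contains a local minimizer of $J$. By Theorem 1(i), these give $m!$ distinct solutions of (4).

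For $m=2$ the two sets cover $\mathcal S$. Let $J_{12}$ and $J_{21}$ be the minima for $1\lhd2$ and $2\lhd1$. Take
$$Q=\tau I,\quad R=e_2e_2^T+\tau I,\quad W=Be_1e_1^TB^T+\tau I,\quad V=\tau I.$$
The compensator of Lemma 3 for $1\lhd2$ has $T_{21}=0$. At $\tau=0$ its matrices $U$ and $N_\Psi$ are multiples of $e_1e_1^T$, so its cost is zero. Thus $J_{12}\to0$ as $\tau\to0$. On the other set, $J\ge\|T_{21}\|^2\ge25\Lambda^2$. Hence $J_{12}<J_{21}$ for small $\tau>0$.

Interchanging the indices gives positive definite weights with the opposite inequality. The cost is monotone and homogeneous of degree one in $(Q,R)$, and likewise in $(W,V)$. Both minima are therefore continuous in positive definite weights, and they coincide somewhere on the segment joining the two choices. ∎

**Remark 2.** Positive definite weights meet the detectability conditions of [6]. Theorem 4 thus contradicts the uniqueness of the optimal full-order compensator stated there. It also shows that no iteration whose fixed points include all solutions of (4) can converge to one solution from every initial weight.

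**Remark 3.** Theorem 3 uses an unrestricted number of inputs and data with polynomially many bits. It does not assert strong NP-hardness, and it makes no claim about time-varying or nonlinear controllers for (3).

## 4 Stabilization without time invariance

We now place the lossy link inside the plant:
$$x_{k+1}=(A+\theta_kA')x_k+Bu_k,\qquad y_k=Cx_k.\tag{16}$$
With state feedback, stabilizability of (16) is still a linear matrix inequality. A *linear controller* is any law $u_k=\sum_{i\le k}K_{ki}y_i$ with deterministic gains. Its memory may be unbounded.

We use the emptiness problem for probabilistic automata [18,19]. Its data are rational column-stochastic $d\times d$ matrices $M_1,\dots,M_{q-1}$, a rational probability vector $\pi$, a vector $f\in\{0,1\}^d$ and a rational $\lambda\in(0,1)$. It is undecidable whether some finite product $M$ of these matrices, possibly empty, satisfies $f^TM\pi>\lambda$.

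**Theorem 5.** *Fix a rational $\gamma\in(0,1)$. From such an automaton one can compute a rational plant (16) with the following properties.*

*(i) If some product satisfies $f^TM\pi>\lambda$, a periodic static feedback $u_k=K_ky_k$ makes the plant exponentially mean-square stable.*

*(ii) Otherwise, there is an $x_0$ for which every linear controller gives $\limsup_k\mathbb E|x_k|^2\ge1$.*

*Hence mean-square stabilizability of (16) is undecidable for every class of linear controllers that contains the periodic static ones.*

**Proof.** Following [20], add the reset matrix
$$M_q=\pi(\mathbf 1-f)^T/(1-\lambda).$$
In case (i), $M_qM$ has spectral radius $(1-f^TM\pi)/(1-\lambda)<1$. In case (ii), every product of $M_1,\dots,M_q$ maps $\pi$ to $cM\pi$, where $c\ge1$ and $M$ is a product of the stochastic matrices. We construct a plant whose second moments are multiplied by a matrix $M_\sigma$ that the controller selects.

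*1) The plant.* It works in cycles. At the first step of a cycle it holds $r\in\mathbb R^d$, outputs $r$, receives inputs $u^1,\dots,u^q\in\mathbb R^d$, and stores them together with $r$.

A *test* is a list $(h_1,\dots,h_p)$ of scalars or vectors that are linear in the stored values. For each $h_l$ the plant has an accumulator $\zeta_l$, initially zero. For each component of $h_l$, it adds $\xi_k$ times that component to $\zeta_l$. Every addition in the cycle uses a separate time step $k$.

Choose a positive integer $D$ such that all numbers $2sD^2(M_\sigma)_{ji}$ are integers, and let $\bar M$ be the largest entry of the matrices $M_\sigma$. Assign to each $j\le d$ its own collection of tests:

- $2sD^2(M_\sigma)_{ji}$ copies of $(r_i-u_i^\sigma,\ r_i+u_i^\sigma)$, for each $i$ and $\sigma$;
- $\lceil3qsD^2\bar M\rceil$ copies of $(u^1,\dots,u^q)$.

At the last step of the cycle, the plant outputs the differences $\zeta_l-\zeta_1$ of every test and receives an input $u'\in\mathbb R^d$. It then passes on only the vector
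$$r_j^+=D^{-1}\sum_{\text{tests of }j}\zeta_1-u_j',\qquad j=1,\dots,d.$$

Let $\ell$ be the length of a cycle. To obtain a time-invariant plant, give each of the $\ell$ steps its own block of the state, and move the contents to the next block, cyclically, at every time. A cycle then starts at each time $k$, and its result starts the cycle at time $k+\ell$. Since $\xi_k$ is affine in $\theta_k$ and multiplies only stored values, this plant has the form (16).

*2) Selecting a matrix.* To select $\sigma$, put $u^\sigma=0$ and $u^{\sigma'}=r$ for $\sigma'\ne\sigma$. In the tests of the first kind with index $\sigma'\neq\sigma$, we then have $\zeta_1=0$.

Through $u'$ and the measured differences, replace $\zeta_1$ by $(\zeta_1+\zeta_2)/2$ in the tests with index $\sigma$, and by $\zeta_\sigma=0$ in the tests of the second kind. The remaining terms are orthogonal, so
$$\mathbb E(r_j^+)^2=\sum_i(M_\sigma)_{ji}\,\mathbb Er_i^2.$$
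In case (i), repeat the sequence of selections that produces $M_qM$ in each of the $\ell$ chains of cycles. This is a periodic static feedback. The initial contents pass into the vectors $r$ within $\ell$ steps, after which all second moments decay exponentially.

*3) Arbitrary linear controllers.* Start with $r=\mathbf 1$ and all other blocks zero. Let $\mathcal Y_k\subset L^2$ be the span of the components of $y_0,\dots,y_{k-1}$, with $\mathcal Y_0=\{0\}$.

Consider the cycle that starts at a multiple $k_0$ of $\ell$. For its stored values, let a tilde denote the part orthogonal to $\mathcal Y_{k_0}$. Put
$$z_i=\|\tilde r_i\|^2,\qquad z_j^+=\operatorname{dist}(r_j^+,\mathcal Y_{k_0+\ell})^2.$$
We show that $z^+\ge M_\sigma z$ entrywise for some $\sigma$.

Let $\mathcal N$ be the space spanned by all functions of $(\xi_k)_{k<k_0}$ and by the spaces $\xi_k\mathcal Y_{k_0}$ for $k_0\le k<k_0+\ell$. Cycles that started before $k_0$ have their stored values in $\mathcal Y_{k_0}$, so their accumulators lie in $\mathcal N$. Cycles that start after $k_0$ output no differences before time $k_0+\ell$. By induction on time, $\mathcal Y_{k_0+\ell}$ is contained in $\mathcal N$ plus the span of the differences of the present cycle.

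Modulo $\mathcal N$, each accumulator $\zeta_l$ of the present cycle equals the accumulator formed from $\tilde h_l$. These reduced accumulators are orthogonal to $\mathcal N$ and to one another, and have squared norms $\|\tilde h_l\|^2/s$. Since $u_j'\in\mathcal Y_{k_0+\ell}$, it follows that
$$z_j^+\ge\frac1{sD^2}\sum_{\text{tests of }j}\ \min_{\sum_lc_l=1}\ \sum_lc_l^2\|\tilde h_l\|^2.\tag{17}$$
Each minimum equals $(\sum_l\|\tilde h_l\|^{-2})^{-1}$, read as zero if one of the norms vanishes.

For a test of the first kind, write $a=\tilde r_i$ and $b=\tilde u_i^\sigma$. By the Cauchy–Schwarz inequality, its minimum is
$$\frac{\|a-b\|^2\|a+b\|^2}{2(\|a\|^2+\|b\|^2)}\ge\frac{(\|a\|^2-\|b\|^2)^2}{2(\|a\|^2+\|b\|^2)}\ge\frac{\|a\|^2-3\|b\|^2}2.$$
The resulting bound also holds when $a=b=0$.

Choose $\sigma$ to minimize $\|\tilde u^\sigma\|$. A test of the second kind has minimum at least $\|\tilde u^\sigma\|^2/q$. Discarding from (17) the tests of the first kind with other indices, we obtain
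$$z_j^+\ge\sum_i(M_\sigma)_{ji}\big(z_i-3\|\tilde u_i^\sigma\|^2\big)+3\bar M\|\tilde u^\sigma\|^2\ge(M_\sigma z)_j.$$

Initially $z=\mathbf 1\ge\pi$, and all the matrices are nonnegative. In case (ii) we conclude that $\mathbb E|x_{k_0}|^2\ge\mathbf 1^Tz\ge1$ at every multiple $k_0$ of $\ell$. ∎

For Gaussian noise the best estimate of an accumulator is linear. The same tests therefore give a bound for nonlinear controllers.

**Theorem 6.** *Consider plants $x_{k+1}=A_kx_k+B_ku_k$, $y_k=Cx_k$, where $C$ is an integer matrix and $A_k,B_k$ are affine, with integer coefficients, in finitely many independent standard Gaussian white noises. It is NP-hard to distinguish the following cases.*

*(i) A constant static output feedback brings every initial state to zero in three steps.*

*(ii) For some $x_0$, every causal measurable output feedback gives $\sup_k\mathbb E|x_k|^2=\infty$.*

**Proof.** Take a 3-SAT formula. The plant has a scalar state $r$, an input $u_i$ for each variable, and one more input $u'$. For the two literals $l$ of variable $i$, set $h_l=u_i$ and $h_l=r-u_i$, respectively.

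For each clause $c$ and each literal $l$ in it, introduce a state $\zeta_{cl}$ with its own noise $\eta_{cl}$. With $\zeta_{c1}$ belonging to the first literal of $c$, let
$$\zeta_{cl}^+=\eta_{cl}h_l,\qquad r^+=4\sum_c\zeta_{c1}-u'.$$
The outputs are $r$ and the differences $\zeta_{cl}-\zeta_{c1}$.

If the formula is satisfiable, choose $u_i\in\{0,r\}$ so that $h_l=0$ for the true literals. Pick a true literal $l(c)$ in each clause and put $u'=4\sum_c(\zeta_{c1}-\zeta_{c\,l(c)})$. Then $r_k=0$ for $k\ge2$, and $x_k=0$ for $k\ge3$.

Suppose that the formula is unsatisfiable. At time $k$, each variable has a literal with $|h_l|\ge|r_k|/2$. Declaring these literals false violates some clause $c$.

Given all noises before time $k$, the new accumulators are independent Gaussians with variances $h_l^2$. After further conditioning on the measured differences, the clauses remain independent, and $\zeta_{c1}$ has variance at least $r_k^2/12$. This conditioning determines $u'_{k+1}$. Hence $\mathbb Er_{k+2}^2\ge\frac43\,\mathbb Er_k^2$, and (ii) holds with $r_0=1$. ∎

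## 5 Example

A three-state plant shows the mechanism behind the tests. With independent zero-mean white noises $\eta_1,\eta_2$ of unit variance, let
$$\zeta_1^+=\eta_1u,\qquad\zeta_2^+=\eta_2(r-u),\qquad r^+=4\zeta_1-u',\qquad y=(r,\ \zeta_1-\zeta_2).$$
The feedback $u=\alpha r$, $u'=4\beta(\zeta_1-\zeta_2)$ gives
$$\mathbb Er_{k+2}^2=16\big[\alpha^2(1-\beta)^2+(1-\alpha)^2\beta^2\big]\,\mathbb Er_k^2.$$

The factor is zero at $(\alpha,\beta)=(0,0)$ and at $(1,1)$. In each case the controller silences one noise source and can then measure the other exactly. On the line $\alpha=1/2$ the factor is at least $2$, so the stabilizing gains $(\alpha,\beta)$ form a disconnected set. At $(1/2,1/2)$ each gain is optimal for the other, although the loop is unstable.

## 6 Conclusion

The reweighting form of the MARE extends to output feedback and, for a single input, approximates the best LTI compensator to any accuracy. With many inputs on one Bernoulli link, existence of a solution is NP-hard to decide, and neither the solution nor the optimal compensator need be unique. With the link inside the plant, no algorithm decides stabilizability by linear time-varying output feedback. The complexity of time-varying linear stabilization for the actuator-link plant (3) is left open.
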